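# Block Bootstrapping in Total Variation: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Block bootstrapping assigns one random weight to each group of observations, which makes the weighted bootstrap cheaper to learn. The theorem behind the Neural Bootstrapper asserts that, as the number of groups grows, this procedure agrees with the ordinary weighted bootstrap in total variation. However, we show that the theorem is false under its printed assumptions, even for least squares with a unique fitted function and uniformly random blocks. We then prove its entire conclusion under the classical conditions of smooth M-estimation, for blocks chosen independently of the data. The proof slightly perturbs the weights and solves the score equation for the perturbation. It uses no empirical process theory and no earlier bootstrap theorem.

## 1 Introduction

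The random weight bootstrap [7, 4] measures uncertainty by refitting a model with $n$ random weights. To reduce this dimension, Shin, Cho, Min and Lim [8] divide the data into $S$ blocks and draw one weight per block. Their Theorem A.1 states that the two schemes give asymptotically the same law of predictions whenever $S\to\infty$, uniformly over inputs and Borel sets.

Their argument checks five conditions on the weights and invokes the exchangeable bootstrap theorem of Præstgaard and Wellner [6]. This gives weak convergence of an empirical process. The remaining passage, to minimizers and to total variation, is asserted without proof.

**The theorem cannot be proved as printed.** Section 4 refutes it both for the stratified blocks that [8] implements and for the uniformly random blocks that its proof considers. We therefore do not prove the literal statement. We keep its full conclusion and its arbitrarily slow growth of $S$, and we replace its regularity assumptions.

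The proof rests on one observation: the score equation is nonlinear in the parameter but linear in the weights. A single argument then treats all partitions, including the partition into singletons. Table 1.1 compares the approaches.

| | Shin et al. [8] | Shin, Wang and Liu [9] | This paper |
|---|---|---|---|
| Convergence | total variation (claimed) | in distribution | total variation |
| Number of equal blocks | $S\to\infty$ | $S\gg\sqrt n$ | $S\to\infty$ |
| Bootstrap theorem invoked | [6] | [1] | none |

**Table 1.1.** Arguments for the validity of block bootstrapping.

## 2 Preliminaries

Let $(X_i,Y_i)$, $i\ge1$, be independent observations, whose features may be deterministic. Consider networks $f_\phi:\mathcal X\to\mathbb R^d$ depending measurably on $\phi\in\Phi\subset\mathbb R^q$. Write $\ell_i(\phi)=L(f_\phi(X_i),Y_i)$ for the loss and $\psi_i=\nabla\ell_i$ for the score.

We denote probability and expectation given the data by $\mathbb P^*$ and $\mathbb E^*$. The symbols $o_P$ and $O_P$ refer to data and weights jointly. Total variation is $\mathrm{TV}(\mu,\nu)=\sup_U\{\mu(U)-\nu(U)\}$, the supremum being over Borel sets.

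**Random Weight Bootstrapping.** Let $\widehat\phi_{\mathbf w}$ be a measurably chosen minimizer of $\sum_{i\le n}w_i\ell_i$, and put $\widehat f_{\mathbf w}=f_{\widehat\phi_{\mathbf w}}$. Unit weights give the estimator $\widehat f$. The ordinary scheme draws $\mathbf w\sim n\times\mathrm{Dirichlet}(1,\dots,1)$.

**Block Bootstrapping.** An assignment $u:[n]\to[S]$ defines blocks $I_s=u^{-1}(s)$. The block scheme uses $\mathbf w_\alpha=(\alpha_{u(i)})_{i\le n}$ with $\alpha\sim S\times\mathrm{Dirichlet}(1,\dots,1)$. A Dirichlet vector of this kind is a normalized vector of exponentials, and rescaling a loss does not change its minimizers. Hence we may work with
$$w_i=z_{u(i)},\qquad z_1,\dots,z_S\ \text{i.i.d. }\mathrm{Exp}(1).$$
The ordinary scheme is the case of singleton blocks.

**The Original Statement.** Theorem A.1 of [8] concludes that, in probability,
$$\sup_{x\in\mathcal X,\;U}\Big|\mathbb P^*\{r_n(\widehat f_{\mathbf w}(x)-\widehat f(x))\in U\}-\mathbb P^*\{r_n(\widehat f_{\mathbf w_\alpha}(x)-\widehat f(x))\in U\}\Big|\to0,\tag{2.1}$$
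where $r_n$ is an $L_2$ rate of convergence of $\widehat f$ to the true function $f_0$. It assumes $S\to\infty$, deterministic features, i.i.d. responses, and a central limit theorem over some function class with square-integrable envelope. Its regularity conditions are the following.

- **A1.** The model contains $f_0$.
- **A2.** The conditional law of $r_n(\widehat f_{\mathbf w}(x)-\widehat f(x))$ approaches the law of $r_n(\widehat f(x)-f_0(x))$ in total variation, uniformly in $x$, in probability.
- **A3.** The estimators solve their score equations, and the score has mean zero at the truth.
- **A4.** The scores form a Donsker class with square-integrable envelope.

## 3 Asymptotics of Block Bootstrapping

**Theorem 3.1.** *Suppose that the blocks are independent of the data and have size at most $b_n=o(n)$. Under conditions* **R1–R3** *below, the total variation distance between the conditional law of $\widehat\phi_{\mathbf w_\alpha}$ and*
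$$\Gamma_n=N\Big(\phi_0-\frac1nH^{-1}\sum_{i\le n}\psi_i(\phi_0),\ \frac1nH^{-1}\Sigma H^{-1}\Big)$$
*tends to zero in probability. Consequently, (2.1) holds for every sequence $r_n>0$. A random assignment may be either conditioned on or averaged over.*

For equal blocks, the size requirement is exactly $S\to\infty$.

To state the conditions, call a sequence of random continuous functions $\xi_i$ on a compact set *tame* if the variables $\sup_\phi|\xi_i(\phi)|$ are uniformly integrable and
$$\lim_{\delta\to0}\ \sup_i\ \mathbb E\sup_{|\phi-\phi'|\le\delta}|\xi_i(\phi)-\xi_i(\phi')|=0.$$
For identically distributed functions, this just means $\mathbb E\sup_\phi|\xi_1(\phi)|<\infty$.

- **R1.** The set $\Phi$ is compact, $(\ell_i)$ is tame, and $n^{-1}\sum_i\mathbb E\ell_i$ converges uniformly to a function with a unique minimizer $\phi_0$.
- **R2.** On a closed ball in $\Phi$ centered at $\phi_0$, each $\ell_i$ is $C^2$ and $(\nabla\psi_i)$ is tame. Moreover, $n^{-1}\sum_i\mathbb E\nabla\psi_i(\phi_0)$ has a nonsingular limit $H$.
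- **R3.** Each $\psi_i(\phi_0)$ has mean zero, the variables $|\psi_i(\phi_0)|^2$ are uniformly integrable, and $n^{-1}\sum_i\operatorname{Cov}\psi_i(\phi_0)$ has a nonsingular limit $\Sigma$.

### 3.1 Proof by Perturbing the Weights

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, Lyapunov's central limit theorem, and Scheffé's lemma that pointwise convergence of probability densities to a probability density implies convergence in total variation.

Take the blocks to be nonrandom for now. Introduce the local coordinate $\phi(t)=\phi_0-n^{-1/2}H^{-1}\Sigma^{1/2}t$, and set
$$G_s(t)=n^{-1/2}\Sigma^{-1/2}\sum_{i\in I_s}\psi_i(\phi(t)),\qquad a_s=G_s(0),$$
$$F=\sum_sz_sG_s,\qquad V=\sum_sz_sa_s,\qquad \Delta=\sum_sa_s.$$
Define $T=T(z)$ by $\phi(T)=\widehat\phi_{\mathbf w_\alpha}$. In this coordinate $\Gamma_n$ becomes $N(\Delta,I)$. We first record a law of large numbers.

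**Lemma 3.2.** *The following limits hold in probability.*

*(a) If $(\xi_i)$ is tame and $\xi_i$ depends only on the $i$th observation, then $\sup_\phi|n^{-1}\sum_i\{w_i\xi_i(\phi)-\mathbb E\xi_i(\phi)\}|\to0$.*

*(b) We have $\max_s|a_s|\to0$, $\ \sum_sa_sa_s^\top\to I$ and $\sum_sz_sa_sa_s^\top\to I$.*

*Proof.* (a) The weights have mean one and are independent of the data. By tameness, passing to a finite net and truncating therefore cost arbitrarily little in $L^1$, uniformly in $n$. For one value of $\phi$ and bounded $\xi_i$, independence of the blocks bounds the variance by $C\sum_s|I_s|^2/n^2\le Cb_n/n\to0$.

(b) Both sums have expectation tending to $I$. If the scores at $\phi_0$ are bounded, then $\sum_s\mathbb E|a_s|^4\le C\sum_s|I_s|^2/n^2\to0$. So the maximum tends to zero, as do the variances of both sums. In general, form $a_s'$ from truncated and recentered scores. By **R3**, $\sum_s\mathbb E|a_s-a_s'|^2$ can be made arbitrarily small, uniformly in $n$. By Cauchy–Schwarz, the maximum and both sums then change arbitrarily little in $L^1$. ∎

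*Proof of Theorem 3.1.*

**Step 1: Localize.** Lemma 3.2(a) shows that the weighted average loss converges uniformly to the continuous limit in **R1**. Hence $\phi(T)\to\phi_0$ in probability, and $F(T)=0$ with probability tending to one. The same lemma for $\nabla\psi_i$, together with tameness, gives
$$\nabla F(t)=-I+o_P(1),\tag{3.1}$$
uniformly while $\phi(t)$ stays in any shrinking neighborhood of $\phi_0$. Integrating from $0$ to $T$ yields $0=V-T+o_P(1)|T|$. Since $\mathbb E|V|^2=2\sum_s\mathbb E|a_s|^2$ is bounded, both $V$ and $T$ are $O_P(1)$.

**Step 2: Perturb.** Fix $\varepsilon\in(0,1)$. Let $\eta\in\mathbb R^q$ be independent of everything else, with a continuous density $\kappa$ supported in $\{|\eta|\le\varepsilon\}$. By Lemma 3.2(b), we may restrict to data with $\max_s|a_s|\le1/2$ and $\sum_sa_sa_s^\top\preceq2I$. Put
$$c_s=a_s^\top\eta,\qquad z_s'=z_s(1+c_s),\qquad T'=T(z').$$
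Given the data and $\eta$, the $z_s'$ are independent exponentials with means $1+c_s$. The Kullback–Leibler divergence of their law from that of $z$ is
$$\sum_s\{c_s-\log(1+c_s)\}\le\sum_sc_s^2\le2\varepsilon^2.$$
Pinsker's inequality, averaged over $\eta$, gives for every Borel set $U$
$$\mathbb P^*(T\in U)\le\mathbb P^*(T'\in U)+\varepsilon.\tag{3.2}$$

**Step 3: Solve for the perturbation.** Fix a ball $B=\{|t|<R\}$. For large $n$, on the event $T'\in B$, the score equation reads
$$F(T')+M(T')\eta=0,\qquad M(t)=\sum_sz_sG_s(t)a_s^\top.$$
Lemma 3.2(b) gives $M(0)=I+o_P(1)$ and
$$\sup_B\|\nabla M\|\le\max_s|a_s|\cdot\sum_sz_s\sup_B\|\nabla G_s\|=o_P(1),$$
because the last sum has bounded expectation by **R2**. With probability tending to one, $M$ is thus invertible on $B$, and the equation becomes $\eta=K(T')$ with $K=-M^{-1}F$. The map $K$ does not depend on $\eta$. By (3.1), uniformly on $B$,
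$$K(t)=t-V+o_P(1),\qquad\nabla K(t)=I+o_P(1).$$
Once $\|\nabla K-I\|\le1/2$ on the convex set $B$, the map $K$ is a diffeomorphism onto its image. For Borel $U\subset B$, a change of variables then gives
$$\mathbb P^*(T'\in U\mid z)\le\int_{K(U)}\kappa=\int_U\kappa(K(t))\,|\det\nabla K(t)|\,dt\le\int_U\kappa(t-V)\,dt+o_P(1).$$
The error does not depend on $U$, since $\kappa$ is bounded and uniformly continuous and $B$ has finite volume. We may cap the error at one and set it to one on the exceptional events. Averaging over $z$ then gives
$$\mathbb P^*(T'\in U)\le\mathbb P^*(V+\eta\in U)+o_P(1)\quad\text{uniformly in }U\subset B.\tag{3.3}$$

**Step 4: Identify the limit.** Given the data, $V-\Delta=\sum_s(z_s-1)a_s$ is a sum of independent centered vectors. By Lemma 3.2(b), its covariance tends to $I$ and $\sum_s|a_s|^3\to0$, in probability. Every subsequence has a further subsequence on which both limits hold almost surely. There, Lyapunov's theorem gives $V-\Delta\Rightarrow Z\sim N(0,I)$.

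The density $\mathbb E^*\kappa(t-V+\Delta)$ of $V-\Delta+\eta$ therefore converges pointwise to that of $Z+\eta$, and Scheffé's lemma gives convergence in total variation. Also $\mathrm{TV}(Z+\eta,Z)\le\varepsilon$ by Pinsker's inequality. Applying (3.2) and (3.3) to $U\cap B$, we obtain
$$\sup_U\{\mathbb P^*(T\in U)-N(\Delta,I)(U)\}\le2\varepsilon+\mathbb P^*(|T|\ge R)+o_P(1).$$
Since $T=O_P(1)$ and $\varepsilon,R$ are arbitrary, the left side tends to zero in probability, and hence in mean. This proves the first assertion for nonrandom blocks.

For random blocks, apply this result to the assignment with the largest expected distance at each $n$. Averaging over assignments is harmless because total variation is convex.

Finally, $\Gamma_n$ does not depend on the partition. Apply the first assertion to the given blocks and to singletons. By the triangle inequality, the conditional laws of $\widehat\phi_{\mathbf w_\alpha}$ and $\widehat\phi_{\mathbf w}$ are at distance $o_P(1)$. None of the maps $\phi\mapsto r_n(f_\phi(x)-\widehat f(x))$ increases total variation, so (2.1) follows. ∎

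### 3.2 Discussion

**Theorem 3.1 vs the original conclusion.** Theorem 3.1 controls the law of the whole parameter, and hence the joint law of the predictions at all inputs. It allows unequal blocks. It also covers a partition drawn once and then kept fixed, for which the weights are not exchangeable.

**R1–R3 vs A1–A4.** Neither list implies the other. We do not assume **A2**, the validity of the ordinary bootstrap. This matters for classification with deterministic features: there $\widehat f(x)$ takes finitely many values, so **A2** fails whenever the bootstrap law has no atoms.

On the other hand, **R1–R3** require identification, smoothness and nonsingularity. They exclude redundant parameters and losses with kinks near $\phi_0$, and so leave general ReLU networks uncovered. We do not claim that they are the weakest possible repair.

## 4 Counterexamples to the Printed Statement

Both examples use squared loss, deterministic features, i.i.d. responses, $f_0=0$ and $r_n=\sqrt n$. The function class in the central limit assumption can be taken to be the class of scores. In both, (2.1) already fails for the interval $U=[-1,1]$.

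### 4.1 Stratified Blocks

**Setting.** Let $Y_i$ be uniform on $[-1,1]$, with class label $C_i=\operatorname{sign}Y_i$. Take $f_\phi\equiv\phi\in[-2,2]$, so that the unique fit is the weighted mean. Let $S=\lfloor n^{1/3}\rfloor$. As prescribed in [8], spread each class at random and as evenly as possible over the blocks.

**Results.** Conditions **A1** and **A3** are immediate. The scores $2(\phi-y)$ are bounded and differ only by constants, so **A4** holds.

For **A2**, Theorem 3.1 with singleton blocks gives $\sqrt n(\widehat f_{\mathbf w}-\widehat f)\to N(0,1/3)$ in total variation. The law of $\sqrt n\,\widehat f$ has the same limit. Indeed, the central limit theorem holds in total variation for i.i.d. variables with finite variance and square-integrable characteristic function [11, Theorem 2.31].

Now write $Y_i=C_i/2+e_i$. The $e_i$ are uniform on $[-1/2,1/2]$ and independent of the labels and the blocks. Each block average of the $C_i$ is within $O(S/n)$ of their overall average. The labels therefore contribute only $O(S/\sqrt n)=o(1)$ to $\sqrt n(\widehat f_{\mathbf w_\alpha}-\widehat f)$. Theorem 3.1, applied to the $e_i$, shows that this quantity has conditional limit $N(0,1/12)$.

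Thus (2.1) fails. Asymptotically, the block confidence intervals have half the correct width.

### 4.2 Uniformly Random Blocks

**Setting.** Let $X_i=i$, and let the $Y_i$ be independent fair signs. The model consists of the zero function and, for each *length* $m\ge1$, one function $g$ for every choice of values satisfying
$$\{|g(2j)|,|g(2j+1)|\}=\{1,3\}\quad(1\le j\le m),\qquad g(i)=3\quad(i>2m+1).$$
Choose the remaining values $g(1)\in[m^{1/3}+2,\,m^{1/3}+3]$ one at a time so that, for each $y=\pm1$, the numbers $g(1)^2-2yg(1)$ have distinct nonzero fractional parts. Each choice has to avoid only countably many values. Interpolate linearly on $\mathcal X=[1,\infty)$, so that every $g$ is a finite ReLU network.

Enumerate the model as $g_0=0,g_1,\dots$, and put $f_\phi=g_k$ for $\phi\in(k,k+1)$. Then **A1** holds, and **A3** and **A4** hold because the score vanishes. Use a uniformly random partition into $S=\lfloor\sqrt n\rfloor$ blocks, as equal in size as possible.

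**Results.** The excess loss of $g$ over the zero function is
$$Q(g)=\sum_{i\le n}w_i\{g(i)^2-2Y_ig(i)\}.$$
For $g$ of length $m$, the first term lies between $w_1m^{2/3}$ and $24w_1m^{2/3}$. A complete pair $(2j,2j+1)$ with $j\le m$ contributes at least
$$h_j=h(w_{2j},w_{2j+1}),\qquad h(a,b)=3\min(a,b)-\max(a,b),$$
with equality for a suitable choice of its two values. An incomplete pair contributes at least $-w_n$, and each index $i>2m+1$ contributes at least $3w_i$.

*The fit is almost surely unique.* A minimizer exists because there are finitely many functions of each length and $Q\to\infty$ as $m\to\infty$. For $g\ne g'$, the difference $Q(g)-Q(g')$ is a linear form in $z$ whose coefficient of $z_{u(1)}$ is not an integer. It is therefore almost surely nonzero.

*Condition **A2** holds.* With unit weights, the first term is at least $3$ and $h_j=2$. So $Q(g)>0$ for all $g\neq0$, and $\widehat f=0$.

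With i.i.d. exponential weights, the $h_j$ are i.i.d. with finite variance and mean $3\cdot\frac12-\frac32=0$. Kolmogorov's maximal inequality gives, simultaneously for all $g\ne0$,
$$Q(g)\ge w_1m^{2/3}+3\sum_{2m+1<i\le n}w_i-O_P(\sqrt n).$$
The first term dominates the error uniformly for $m\ge n/4$, and the second does so for $m<n/4$. Hence $\mathbb P^*(\widehat f_{\mathbf w}=0)\to1$, which proves **A2**.

*The conclusion fails.* Take $n=S^2$ with $S$ odd, and let $m=(n-1)/2$. Given $z$, the block weights are a uniformly random ordering of $S$ copies of each $z_s$. Put
$$z_*=\max_sz_s=O_P(\log n),\qquad W=S^{-2}\sum_{s,s'}h(z_s,z_{s'}).$$
Drawing four entries of the list with or without replacement gives laws at total variation distance $O(1/n)$. So, given $z$, the sum $\sum_{j\le m}h_j$ has mean $mW+O(z_*)$ and variance $O(nz_*^2)$.

The diagonal terms of $W$ total $O_P(1/S)$. Hoeffding's theorem for U-statistics with a centered, symmetric, square-integrable kernel [11, Theorem 12.3] therefore gives
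$$\sqrt S\,W\Rightarrow N\big(0,\ 4\operatorname{Var}\mathbb E[h(z_1,z_2)\mid z_1]\big).$$
This variance is positive, since $\mathbb E[h(z_1,z_2)\mid z_1]=3-z_1-4e^{-z_1}$. Thus $n^{-3/4}\sum_{j\le m}h_j$ has a nondegenerate centered normal limit.

Whatever the responses are, the best function of length $m$ satisfies
$$Q(g)\le24w_1m^{2/3}+\sum_{j\le m}h_j,$$
and the right side is negative with probability tending to $1/2$. On that event $\widehat f_{\mathbf w_\alpha}\ne0$, so $\widehat f_{\mathbf w_\alpha}(1)\ge3$.

When the partition is averaged over, the difference in (2.1) at $x=1$ is therefore at least $1/2-o(1)$ along these $n$. When the partition is conditioned on, its expectation obeys the same bound. In both cases (2.1) fails. ∎

The vanishing score is inessential. Appending the model of Section 4.1 as an independent second output coordinate gives a nonzero score and preserves both **A1–A4** and the failure.

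## 5 Related Work

**Weighted Bootstraps.** Dirichlet weighting goes back to Rubin [7] and Newton and Raftery [4]. Weak Gaussian limits for weighted M-estimators are proved by Cheng and Huang [1] and by Lyddon, Holmes and Walker [3]. Total variation convergence for the unblocked weighted likelihood bootstrap appears in Pompe [5, Corollary 1], and we do not claim that case as new.

**Blocked Weights.** The closest work besides [8] is that of Shin, Wang and Liu [9], who derive consistency of a subgroup bootstrap from [1]. Sohn and Ročková [10] use Berry–Esseen estimates to compare blocked and unblocked Dirichlet weights in Wasserstein distance.

**Smoothing by Perturbation.** Steps 2 and 3 adapt the superstructure method described by Davydov, Lifshits and Smorodina [2], which upgrades weak convergence by averaging over transformations that nearly preserve the underlying measure. Here the transformation is chosen so that the required inverse is the explicit map $-M^{-1}F$. Lemma 3.2 and Step 1 follow the classical treatment of M-estimators [11, Chapter 5].

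## 6 Conclusion

The block bootstrap theorem of [8] needs different hypotheses from those printed, and stratifying blocks by class can invalidate it even for a sample mean. For smooth, identified, nonsingular models and blocks independent of the data, its full conclusion follows from a perturbation of the weights and one change of variables. Whether it holds for natural nonsmooth or singular networks is not settled here.

## References

[1] G. Cheng and J. Z. Huang (2010). Bootstrap consistency for general semiparametric M-estimation. *Annals of Statistics* 38, 2884–2915.

[2] Yu. A. Davydov, M. A. Lifshits and N. V. Smorodina (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

[3] S. Lyddon, C. Holmes and S. Walker (2019). General Bayesian updating and the loss-likelihood bootstrap. *Biometrika* 106, 465–478.

[4] M. A. Newton and A. E. Raftery (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society B* 56, 3–26.

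[5] E. Pompe (2021). Introducing prior information in weighted likelihood bootstrap with applications to model misspecification. arXiv:2103.14445.

[6] J. Præstgaard and J. A. Wellner (1993). Exchangeably weighted bootstraps of the general empirical process. *Annals of Probability* 21, 2053–2086.

[7] D. B. Rubin (1981). The Bayesian bootstrap. *Annals of Statistics* 9, 130–134.

[8] M. Shin, H. Cho, H. Min and S. Lim (2021). Neural Bootstrapper. *Advances in Neural Information Processing Systems* 34. arXiv:2010.01051.

[9] M. Shin, S. Wang and J. S. Liu (2020). Generative multiple-purpose sampler for weighted M-estimation. arXiv:2006.00767.

[10] J. Sohn and V. Ročková (2026). Private generative bootstrap via blocking. arXiv:2608.02480.

[11] A. W. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
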